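# The Limits of Convex Losses as a Substitute for Data Filtering in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Web-scale image-text data contain many mismatched pairs. The usual remedy is to train a teacher, filter with it, and train again. In a linear model with $n$ pairs and clean fraction $\eta$, Pareek, Oh and Du showed that the unfiltered linear contrastive loss has error of order $1/(\eta\sqrt n)$. They asked whether a single training loop can do better. We answer this for convex objectives and large $n$. With ambient dimension $d$, latent dimension $r\le d/2$ and constant noise levels, we show that:

1. Every convex loss of the $r$-dimensional embeddings has error $\gtrsim \sqrt d/(\eta\sqrt n)$, even if it is nonsmooth and couples all the samples.
2. For $\eta\le 1/r$, a convex loss attains this bound, which is a factor $\sqrt r$ below the error of the linear loss.
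3. For $r\gtrsim\log(e/\eta)$, a convex loss attains the clean-data rate $\sqrt{rd/(\eta n)}$ if it may train $O(\log(e/\eta))$ extra coordinates and then discard them.

## 1 Introduction

Contrastive models such as CLIP [9] are trained on scraped pairs, many of which are unrelated. A common way to handle them is to score the pairs with a trained model and retrain on those that score well [2].

Pareek, Oh and Du [8] study this procedure in a Gaussian model where each pair is correctly matched with probability $\eta$. Their baseline minimizes a linear contrastive loss on all the data. Following [7], they bound its error by $\sqrt{rd}/(\eta\sqrt n)$, and they give a matching lower bound for $r=1$. Training on the clean pairs alone would replace $1/\eta$ by $1/\sqrt\eta$, and their main theorem states a gain of this kind for teacher-based filtering.

Their lower bound concerns one loss, which weights all pairs equally. InfoNCE and the sigmoid loss reweight pairs according to their current scores, and a specially designed loss might do this much better. Section 5 of [8] accordingly asks whether one training loop can improve on $1/\eta$.

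The question needs some restriction on the objective, because in this model PCA recovers each subspace without using the pairing. We take the restriction to be convexity in the embeddings. The standard contrastive losses have this property when the embeddings are not normalized.

**Contributions.** We determine how far a convex loss can improve the unfiltered rate. At constant noise levels, the results are as follows.

| Objective | Error | Result |
|---|---|---|
| Best smooth convex loss with a fixed batch size | $\asymp\sqrt{rd}/(\eta\sqrt n)$; the linear loss has the best constant | Proposition 1 |
| Every convex objective with $r$ outputs | $\gtrsim\sqrt d/(\eta\sqrt n)$ | Theorem 1 (main result) |
| A convex objective with $r$ outputs, $\eta\le1/r$ | $\lesssim\sqrt d/(\eta\sqrt n)$ | Theorem 2(a) |
| A convex objective with a few discarded outputs | $\lesssim\sqrt{rd/(\eta n)}$ | Theorem 2(b) |

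For small $\eta$, convex losses can therefore remove the factor $\sqrt r$, but they cannot improve the power of $\eta$ unless part of the trained model is thrown away.

## 2 Related work

The linear contrastive model and its upper bound come from Nakada et al. [7]. The closest lower bound is Proposition 1 of [8]. Theorem 1 extends it from one loss to all convex losses, and from $r=1$ to all $r\le d/2$, at the cost of a stronger condition on $n$. Our proofs do not use the filtering theorem of [8].

The statistical cost of convexity has been studied in other models. Feng et al. [3] find the convex loss of smallest asymptotic variance in linear regression. Mai and Liao [6] and Taheri et al. [10] show that the square loss is the best convex loss for classifying a Gaussian mixture. Proposition 1 is a counterpart of these results. Celentano and Montanari [1] prove asymptotic lower bounds for least squares with convex penalties, and Long and Servedio [5] show that label noise defeats convex potential boosting.

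In these works the loss is a sum over samples. Theorem 1 is a finite-sample statement about an arbitrary convex function of the whole embedding matrix, for which no limiting formula is available. Its proof uses three classical tools: the isotropic position of Tyler [11] and Forster [4], a change of variables of Kac–Rice type, and a polynomial inequality of Remez type.

## 3 Setup

### 3.1 Bimodal data model

We use the model of [8]. The $n$ pairs are independent, with
$$x_i=Uz_i+\gamma^{-1/2}w_i\in\mathbb R^d,\qquad \tilde x_i=\tilde U\tilde z_i+\tilde\gamma^{-1/2}\tilde w_i\in\mathbb R^{\tilde d}.$$
The matrices $U,\tilde U$ have $r$ orthonormal columns, and $z_i,w_i,\tilde w_i$ are independent standard Gaussian vectors. An independent coin $c_i\sim\mathrm{Ber}(\eta)$ decides whether the pair is clean. If $c_i=1$ then $\tilde z_i=z_i$. Otherwise $\tilde z_i$ is an independent standard Gaussian vector. We call $x_i$ the image and $\tilde x_i$ the text. We assume $d>r$ and $\gamma<\infty$, and allow $\tilde\gamma=\infty$.

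**Notation.** Let $y_i=\tilde U^\top\tilde x_i$. The matrices $X,\tilde X,Y,Z,W$ have the corresponding vectors as rows. Set
$$\sigma=\gamma^{-1/2},\quad \lambda=\frac1{1+\tilde\gamma^{-1}},\quad \tau=\sqrt{\frac{\lambda}{1+\sigma^2}},\quad m=\eta\sqrt{\lambda n}.$$
Then $X=ZU^\top+\sigma W$, and $\tau$ is the correlation between corresponding coordinates of $U^\top x_i$ and $y_i$ in a clean pair. Our basic rate is
$$\Delta=\frac{\sigma\sqrt d}{m}=\frac1\eta\sqrt{\frac{d\,\gamma^{-1}(1+\tilde\gamma^{-1})}{n}}.$$
The coins are independent of $\tilde X$, and
$$z_i\mid(\tilde X,c_i)\sim N\big(c_i\lambda y_i,(1-c_i\lambda)I_r\big),\qquad \mu:=\mathbb E[Z\mid\tilde X]=\eta\lambda Y.\tag{1}$$
We write $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $s_{\min}$ for the smallest singular value. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants.

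### 3.2 Convex contrastive objectives

We write the image encoder as $x\mapsto M^\top x$, so $XM$ is the matrix of image embeddings.

**Definition 1.** A *convex objective with $q$ outputs* is
$$L(M)=f(XM)+R(M),\qquad M\in\mathbb R^{d\times q},$$
where $f$ and $R$ are finite convex functions and $R(OM)=R(M)$ for every orthogonal $O$. Both may depend on $n$, the model parameters and the text data $\tilde X$. We require the minimizer $\hat M$ to exist and be unique almost surely.

Let $F$ be any convex function of the $n\times n$ matrix of similarity scores. Examples are the linear, InfoNCE, sigmoid and triplet losses, at any batch size or temperature. Definition 1 covers training with $F$ in two settings.

- The text encoder is frozen, possibly at the true $\tilde U^\top$.
- Both encoders $G,\tilde G$ are trained with the regularizer $\frac\rho2\|G^\top\tilde G\|_F^2$ of [8], and either $\tilde d=r$ or $\tilde\gamma=\infty$. The optimal product is then $G^\top\tilde G=M\tilde U^\top$, where $M$ minimizes $F(XMY^\top)+\frac\rho2\|M\|_F^2$.

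The hard instance in [8] also has $\tilde\gamma=\infty$.

**Definition 2.** For a matrix $M$ of rank at most $r$, let $\Pi_M$ project onto its column space, and put
$$\mathrm{ERR}(M)=\|(I-\Pi_M)U\|_F,\qquad \mathrm{ERR}_2(M)=\|(I-\Pi_M)U\|.$$

At rank $r$, $\mathrm{ERR}$ is the image part of the $\sin\Theta$ error of [8]. At lower rank, both errors are at least $1$.

## 4 Baseline: losses with a fixed batch size

We first consider ordinary minibatch losses, with both encoders trained and with any $\tilde d,\tilde\gamma$. Fix a batch size $b$ and a convex $C^3$ function $F:\mathbb R^{b\times b}\to\mathbb R$ whose derivatives up to order three grow at most polynomially. Assume $\operatorname{Tr}\nabla F(0)<0$, so that the loss rewards the observed pairs. For $\rho>0$, let $\hat A=G^\top\tilde G$ minimize
$$L_n(A)=\operatorname*{avg}_I F(X_IA\tilde X_I^\top)+\tfrac\rho2\|A\|_F^2$$
over matrices of rank at most $r$. The average is over ordered $b$-tuples $I$ of distinct indices. The linear loss of [8] is the case $b=2$ and $F(s)=s_{12}-s_{11}$.

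**Proposition 1.** *As $n\to\infty$ with everything else fixed, $n\,\mathrm{ERR}(\hat A)^2$ converges in law to $\nu_F^2\,\chi^2_{r(d-r)}$, where*
$$\nu_F^2\ \ge\ \frac{\gamma^{-1}(1+\tilde\gamma^{-1})}{\eta^2}.$$
*Equality holds for the linear loss.*

The baseline of [8] is thus the strongest one in this class. The proof is in Appendix B. It rests on the monotonicity of the gradient, which prevents the fluctuation $Z-\mu$ from helping. Only the conditional mean $\mu$ helps, and it has size proportional to $\eta$.

## 5 Main results: arbitrary convex objectives

Proposition 1 does not cover losses that change with $n$, couple all samples, or have kinks. The next theorem does.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds. Let $d\ge2r$ and $n\ge C_0d^5/(\eta\tau)^4$. For every convex objective with $r$ outputs, with probability at least $1-e^{-d}$,*
$$\mathrm{ERR}(\hat M)\ \ge\ \mathrm{ERR}_2(\hat M)\ \gtrsim\ \frac1\eta\sqrt{\frac{d\,\gamma^{-1}(1+\tilde\gamma^{-1})}{n}}=\Delta.$$

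We outline the proof in Section 6 and give it in Appendix C.

**Remark 5.1 (Smaller samples).** The proof uses the true clean fraction only through an upper bound on $\|\mu\|$. The theorem therefore remains true with $\eta$ replaced, in both the condition and the bound, by any $\eta'\in[\eta,1]$. For fixed dimensions and noise levels, this gives a lower bound of order $\min\{1/(\eta\sqrt n),n^{-1/4}\}$. That is much larger than $1/\sqrt{\eta n}$ whenever $\eta\to0$ and $n\eta^2\to\infty$.

Theorem 1 is smaller than the rate in Proposition 1 by a factor $\sqrt r$. The following construction shows that this difference is real, and that the number of outputs matters.

**Theorem 2.** *Fix all parameters except $n$, and let $J=\lceil64\tau^{-2}\log(e/\eta)\rceil$. For all sufficiently large $n$:*

*(a) There is a convex objective with $r$ outputs such that, with probability at least $1-e^{-d}$,*
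$$\mathrm{ERR}(\hat M)\lesssim\Delta\sqrt{\tau^{-2}+r\eta}.$$

*(b) If $r\ge2J$, there is a convex objective with $r+J$ outputs such that, with probability at least $1-e^{-d}$, the matrix $\hat M'$ of its last $r$ columns satisfies*
$$\mathrm{ERR}(\hat M')\lesssim\sqrt{\frac{rd\,\gamma^{-1}(1+\tilde\gamma^{-1})}{\eta n}}.$$

When $\gamma,\tilde\gamma\ge1$ and $\eta\le1/r$, part (a) matches Theorem 1 up to an absolute constant. Part (b) is the rate of the linear loss trained only on the clean pairs.

The construction, in Appendix D, uses early coordinates of the embedding as teachers for later ones. Giving the coordinates rapidly decreasing weights makes the whole cascade convex. The first coordinate has no teacher and keeps the $1/\eta$ error. In part (b), the first $J$ directions are learned a second time and their first versions are discarded.

## 6 Analysis of the lower bound

Suppose for now that $f$ is smooth. Let $\Gamma=\nabla f(X\hat M)\in\mathbb R^{n\times r}$, and let $Q$ be an orthonormal basis of its column space. The columns of $\Gamma$ are the weights that the loss puts on the samples at its optimum.

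### 6.1 The weights chosen by a convex loss

The matrix $Q^\top Z$ measures how much signal these weights collect. For the linear loss its singular values are about $m=\eta\sqrt{\lambda n}$. A perfect filter would raise them to about $\sqrt{\eta\lambda n}$. We show that for every convex objective, with high probability,
$$s_{\min}(Q^\top Z)\le4m.$$
The proof compares different datasets. If one has a lower optimal value than another, convexity gives an inequality between the embeddings of the first and the gradient of the second. These inequalities confine most gradients to a set too small to adapt to $Z-\mu$.

### 6.2 From the weights to the error

We then rotate the data into the frame of the learned subspace and compute the exact conditional density of the error. Consider the part $t\in\mathbb R^{d-r}$ of the error in the weakest direction of $Q^\top Z$. On $\|t\|\le\Delta$, its density equals a Jacobian up to normalization and a factor $e^{O(d)}$.

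The Jacobian contains the Hessian of the loss, over which we have no control. However, it is the absolute value of a polynomial of degree at most $2r$ along each line through the origin. Such a function cannot put much of its mass in a small ball of dimension $d-r\ge r$.

## 7 Conclusion

Changing the convex loss cannot remove the $1/\eta$ dependence of unfiltered contrastive learning. A single convex objective can remove it by containing a teacher that is later discarded. Our example of this is very ill-conditioned and reads the text features directly, so it serves to show sharpness rather than as a training method.

The results assume linear encoders and unnormalized embeddings. Two questions remain open. One is whether Theorem 1 holds in full down to $n\asymp\eta^{-2}$. The other is whether it extends to jointly trained encoders with noisy text and $\tilde d>r$, a case that only Proposition 1 covers.

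## A Lemmas

We use the following standard facts.

- An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\ell^2}$.
- A standard Gaussian $n\times d$ matrix has expected norm at most $\sqrt n+\sqrt d$.
- For $\epsilon\le1$, every subset of the unit sphere in $\mathbb R^p$ contains an $\epsilon$-net of size at most $(3/\epsilon)^p$.

The next two lemmas are versions of classical results.

**Lemma 1.** *Let $M$ be a random $d\times r$ matrix of rank $r$ with bounded condition number. There is a deterministic invertible $T$ such that $\bar M=MT/\|MT\|_F$ satisfies $\mathbb E\,\bar M^\top\bar M=I_r/r$.*

*Proof.* The function $T\mapsto\mathbb E\log(\|MT\|_F/\|M\|_F)$ is continuous and differs from $\log\|T\|_F$ by a bounded amount. It therefore has a minimizer on $\{\det T=1\}$. Differentiating along $Te^{sH}$ gives $\operatorname{Tr}(H\,\mathbb E\bar M^\top\bar M)=0$ for every traceless $H$. So $\mathbb E\bar M^\top\bar M$ is a multiple of the identity, and its trace is $1$. ∎

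**Lemma 2.** *If $p$ is a polynomial of degree at most $D$, $k\ge1$ and $0<\delta\le1$, then*
$$\int_0^\delta|p(t)|\,t^{k-1}dt\le C^{D+k}\delta^k\int_0^1|p(t)|\,t^{k-1}dt.$$

*Proof.* For $a\in[0,1]$, interpolate $p$ at the nodes $\frac12+\frac{j+a}{2D+2}$, $0\le j\le D$. On $[0,1]$, the Lagrange polynomials are bounded by $(2D+2)^D/(j!(D-j)!)\le C^D$. Averaging over $a$ gives $\sup_{[0,1]}|p|\le C^{D+1}\int_{1/2}^1|p|$. Now use $t^{k-1}\ge2^{-k}$ on $[1/2,1]$. ∎

## B A proof of Proposition 1

Choose coordinates in which $U$ and $\tilde U$ consist of the first $r$ basis vectors.

**Step 1: The population minimizer.** The data distribution is invariant under a common orthogonal map of the first $r$ coordinates of both modalities. It is also invariant under separate orthogonal maps of the remaining coordinates. The strongly convex function $\bar L=\mathbb EL_n$ therefore has its minimum at $A_*=aU\tilde U^\top$ for some scalar $a$. We have $a\ne0$, because $\nabla\bar L(0)=\eta\operatorname{Tr}(\nabla F(0))\,U\tilde U^\top\neq0$.

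**Step 2: Linearization.** The matrix $g=\nabla L_n(A_*)$ is a centered U-statistic, so $\sqrt n\,g$ is asymptotically Gaussian and its covariance converges. Since $L_n(\hat A)\le L_n(A_*)$, strong convexity gives $\|\hat A-A_*\|_F\le2\|g\|_F/\rho=O_P(n^{-1/2})$. Taylor's theorem and the law of large numbers give
$$\nabla L_n(\hat A)=g+\nabla^2\bar L(A_*)[\hat A-A_*]+o_P(n^{-1/2}).$$
Left multiplication preserves the rank constraint, so $\nabla L_n(\hat A)\hat A^\top=0$. Hence $\nabla L_n(\hat A)\tilde U=O_P(1/n)$.

Fix $l>r\ge j$. Entry $(l,j)$ is the only entry that changes sign under both the flip of image coordinate $l$ and the common flip of coordinate $j$. So neither the Hessian of $\bar L$ nor the covariance of $g$ couples it to another entry. By permutation symmetry, its Hessian entry $h$ and its limiting variance $v$ do not depend on $(l,j)$. Thus $\hat A_{lj}=-g_{lj}/h+o_P(n^{-1/2})$.

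With probability tending to one, the column space of $\hat A$ is that of $\hat A\tilde U=aU+O_P(n^{-1/2})$. The stated limit follows, with $\nu_F=\sqrt v/(|a|h)$.

**Step 3: An upper bound on the curvature.** In this step the data matrices refer to one batch. Let $f(E)=F(EY^\top)$, $\Gamma=\nabla f(aXU)$ and $\theta=\mathbb E\langle\Gamma,Y\rangle/r$. Column $l$ of $X$ is $N(0,\sigma^2I)$ and is independent of $(XU,Y)$, so
$$h=\rho+\frac{\sigma^2}{r}\,\mathbb E\operatorname{Tr}\nabla^2f(aXU).$$
Stationarity in $a$ and Gaussian integration by parts in $WU$ give
$$0=\rho ar+\mathbb E\langle\Gamma,Z+\sigma WU\rangle=arh+\mathbb E\langle\Gamma,Z\rangle.$$
By monotonicity of $\nabla f$ and (1),
$$\mathbb E\langle\Gamma,a(Z-\mu)\rangle\ge\mathbb E\langle\nabla f(a\mu+a\sigma WU),a(Z-\mu)\rangle=0.$$
Therefore $a^2rh\le-a\,\mathbb E\langle\Gamma,\mu\rangle$, which gives $|a|h\le\eta\lambda|\theta|$.

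**Step 4: A lower bound on the variance.** The variable $\sqrt{\lambda/n}\sum_{i\le n}w_{il}y_{ij}$ has variance $1$. Its covariance with $\sqrt n\,g_{lj}$ is $\sigma\sqrt\lambda\,\theta$. By Cauchy–Schwarz, $\sqrt v\ge\sigma\sqrt\lambda|\theta|$, so $\nu_F\ge\sigma/(\eta\sqrt\lambda)$. For the linear loss we have $h=\rho$, $a=\eta/\rho$ and $v=\sigma^2/\lambda$, which gives equality. ∎

## C A proof of Theorem 1

Put $k=d-r$, $\kappa=\eta\tau$, $\beta=e^{-d}/10$ and $B=2\sqrt{(1+\sigma^2)n}$. Invariance of $R$ gives $\hat M(XO^\top)=O\hat M(X)$ for orthogonal $O$. We may therefore take $U$ to consist of the first $r$ basis vectors.

With probability at least $1-\beta$, the text data satisfy
$$\|\mu\|\le2m,\qquad \lambda\max_i\|y_i\|^2\le C(d+\log n).\tag{2}$$
The event
$$\mathcal R=\big\{\|Z\|,\|W\|\le2\sqrt n,\ \ \|X\|\le B,\ \ \|Z^\top W\|\le C\sqrt{nd}\big\}$$
also has probability at least $1-\beta$. From now on we condition on text data satisfying (2), which fixes $f$ and $R$. It suffices to find an absolute $\delta\in(0,1)$ such that
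$$\mathbb P\big(\mathcal R,\ \mathrm{ERR}_2(\hat M)<\delta\Delta\big)\le4\beta.\tag{3}$$
The condition on $n$ gives $\Delta^2\le d/(\kappa^2n)\le1/(C_0d^4)$. In particular, $\hat M$ has rank $r$ on the event in (3).

**Step 1: Reduction to smooth objectives.** Convolve $f$ and $R$ with smooth radial kernels supported in balls of radius $1/j$. Add $\|M\|_F^2/j$ to $R$, and add a linear term $\langle H,\cdot\rangle$ with $\|H\|_F\le1/j$ to $f$.

The resulting objectives are smooth and strongly convex, and their regularizers remain invariant. They converge locally uniformly to $L$, so their minimizers converge to $\hat M$ whenever it is unique. The set $\{M:\mathrm{ERR}_2(M)<\delta\Delta\}$ is open. By Fatou's lemma, it is enough to prove (3) for the smoothed objectives.

We can choose $H$ so that $\Gamma=\nabla f(X\hat M)$ has rank $r$ almost surely. For fixed $X$, the minimizer depends on $H$ only through $\Pi_XH$. So $(I-\Pi_X)\Gamma$ equals $(I-\Pi_X)H$ plus a function of $\Pi_XH$. This has rank $r$ for almost every $H$, since $n-d\ge r$. Fubini's theorem gives the required choice.

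Define
$$Q=\Gamma(\Gamma^\top\Gamma)^{-1/2},\qquad \Lambda=\nabla R(\hat M)=-X^\top\Gamma,\qquad V=L(\hat M).$$
Let $\mathcal F=\mathcal R\cap\{\operatorname{rank}\hat M=r\}$. Steps 2–4 prove
$$\mathbb P\big(\mathcal F,\ s_{\min}(Q^\top Z)>4m\big)\le3\beta.\tag{4}$$

**Step 2: A set containing most gradients.** We may assume $\mathbb P(\mathcal F)>3\beta$. Choose a level $v$ such that
$$\mathbb P(\mathcal F,V<v)\le2\beta\le\mathbb P(\mathcal F,V\le v).$$
Choose an event $\mathcal F_0\subset\mathcal F\cap\{V\le v\}$, of probability at least $\beta$, on which the condition number of $\hat M$ is bounded.

Replacing $f(E)$ and $R(M)$ by $f(ET^{-1})$ and $R(MT^{-1})$ changes $\hat M$ to $\hat MT$. It leaves $V$ and the column spaces of $\hat M$ and $\Gamma$ unchanged. By Lemma 1, we may thus assume that $\bar M=\hat M/\|\hat M\|_F$ satisfies
$$\mathbb E[\bar M^\top\bar M\mid\mathcal F_0]=I_r/r.\tag{5}$$

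Compare an outcome having $V\ge v$ with an outcome in $\mathcal F_0$, which we mark with primes. For every orthogonal $O$, convexity gives
$$0\ge V'-V\ge\langle\Gamma,X'\hat M'-X\hat M\rangle+\langle\Lambda,O\hat M'-\hat M\rangle.$$
The terms containing $\hat M$ cancel because $\Lambda=-X^\top\Gamma$. Maximizing over $O$ gives
$$\langle\Gamma,X'\bar M'\rangle+\|\Lambda\bar M'^\top\|_*\le0.\tag{6}$$
Let $\mathcal C$ be the set of all pairs $(\Gamma,\Lambda)$ with $\|\Gamma\|_F\le1$ and $\|\Lambda\|_F\le B$ that satisfy (6) for every outcome in $\mathcal F_0$. This is a deterministic compact set containing $0$. On $\mathcal F\cap\{V\ge v\}$, the actual pair divided by $\|\Gamma\|_F$ belongs to $\mathcal C$.

**Step 3: A uniform bound over this set.** Put $\epsilon=\kappa/(10\sqrt r)$ and $s=B\epsilon=m/(5\sqrt r)$. Take an $\epsilon$-net of the Frobenius unit sphere in $\mathbb R^{d\times r}$, of size at most $n_\epsilon=(3/\epsilon)^{dr}$. Call a net point $N$ *popular* if
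$$\mathbb P\big(\|\bar M-N\|_F\le\epsilon\mid\mathcal F_0\big)\ge\frac1{2rn_\epsilon}.$$
For popular $N$, define the $1$-Lipschitz function
$$h_N(E)=\max_{(\Gamma,\Lambda)\in\mathcal C}\big\{\langle\Gamma,E\rangle+\|\Lambda N^\top\|_*\big\}.$$
On $\mathcal F_0\cap\{\|\bar M-N\|_F\le\epsilon\}$, inequality (6) gives $h_N(XN)\le2B\epsilon$. Hence
$$\mathbb P\big(h_N(XN)\le2s\big)\ge\beta/(2rn_\epsilon).\tag{7}$$

We now remove $Z-\mu$. Let $H_N(W)=h_N(\mu U^\top N+\sigma WN)$ and $a_N=\mathbb EH_N(W)$. Let $\Gamma_W$ be the first component of a measurably chosen maximizer for $H_N(W)$. Then
$$h_N(XN)\ge H_N(W)+\langle\Gamma_WN^\top U,\,Z-\mu\rangle.$$
The first term is $\sigma$-Lipschitz in $W$. Given $W$, the second is centered and sub-Gaussian with variance proxy $K^2=1+\lambda^2\max_i\|y_i\|^2$. This follows from (1), Hoeffding's lemma and $\|\Gamma_WN^\top U\|_F\le1$. Therefore
$$\mathbb P\big(h_N(XN)\le a_N-s\big)\le2\exp\Big(-\frac{s^2}{8(\sigma^2+K^2)}\Big)<\frac{\beta}{2rn_\epsilon^2}.\tag{8}$$
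By (2), the last inequality holds once
$$\kappa^2n\ge Cdr^2(d+\log n)\log(30\sqrt r/\kappa),$$
which follows from $n\ge C_0d^5/\kappa^4$ for large $C_0$. Comparing (7) and (8) gives $a_N\le3s$.

For each popular $N$, take an $\epsilon$-net of its orbit $\{ON:O\text{ orthogonal}\}$, again of size at most $n_\epsilon$. For $N'$ in this orbit, $h_N(\mu U^\top N+\sigma WN')$ has the law of $H_N(W)$. By Gaussian concentration and the last inequality in (8), all these variables, at most $n_\epsilon^2$ of them, are at most $4s$ with probability at least $1-\beta$. On this event and on $\mathcal R$, where $\sigma\|W\|\epsilon\le s$, we get
$$h_N(\mu U^\top N+\sigma WON)\le5s=m/\sqrt r\tag{9}$$
for every popular $N$ and every orthogonal $O$.

**Step 4: The weakest direction.** Take an outcome in $\mathcal F\cap\{V\ge v\}$ where (9) holds, and rescale $(\Gamma,\Lambda)$ so that $\|\Gamma\|_F=1$.

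Keep this $\Gamma$ fixed and draw $\bar M'$ from its conditional law on $\mathcal F_0$. By (5), $\|\Gamma\bar M'^\top\|_F^2$ has mean $1/r$, and it is at most $1$. The probability that $\bar M'$ is not within $\epsilon$ of a popular point is less than $1/(2r)$. So some popular $N$ satisfies
$$\|\Gamma N^\top\|_*\ge\|\Gamma N^\top\|_F\ge\frac1{\sqrt{2r}}-\epsilon\ge\frac1{2\sqrt r}.$$
Insert $(\Gamma,\Lambda)$ into (9) for this $N$ and maximize over $O$:
$$\sigma\|W^\top\Gamma N^\top\|_*+\|\Lambda N^\top\|_*\le\frac m{\sqrt r}+\|\mu\|\,\|\Gamma N^\top\|_*\le4m\|\Gamma N^\top\|_*.$$
Since $UZ^\top\Gamma=-\Lambda-\sigma W^\top\Gamma$, the left side is at least $\|Z^\top\Gamma N^\top\|_*$. Since $\Gamma=QQ^\top\Gamma$, this is at least $s_{\min}(Q^\top Z)\|\Gamma N^\top\|_*$. Hence $s_{\min}(Q^\top Z)\le4m$. The excluded outcomes in $\mathcal F$ have probability at most $3\beta$, which proves (4).

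**Step 5: The density of the error.** For $P\in\mathbb R^{n\times r}$, let $A(P)$ minimize $f(PA)+R(UA)$ over $A\in\mathbb R^{r\times r}$, and let $\Gamma(P)=\nabla f(PA(P))$. Both are smooth by the implicit function theorem. Let $\mathcal P$ be the open set where both have rank $r$, and define $Q(P)$ on it as before.

Invariance under the reflection $2UU^\top-I$ shows that the last $k$ rows of $\nabla R(UA)$ vanish. Stationarity is sufficient for optimality, by convexity. Therefore
$$\mathcal M=\big\{[P,\Xi]:P\in\mathcal P,\ \Xi\in\mathbb R^{n\times k},\ Q(P)^\top\Xi=0\big\}$$
is exactly the set of data matrices for which $\Gamma$ has rank $r$ and $\hat M$ has the same column space as $U$. In particular, $\mathcal M$ is invariant under right multiplication by block-diagonal orthogonal matrices.

For $S\in\mathbb R^{k\times r}$ with $\|S\|<1/2$, define the orthogonal matrix
$$O_S=\begin{pmatrix}D_S&S^\top\\-S&\tilde D_S\end{pmatrix},\qquad D_S=(I-S^\top S)^{1/2},\quad\tilde D_S=(I-SS^\top)^{1/2}.$$
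Every $r$-dimensional subspace with $\mathrm{ERR}_2<1/2$ is spanned by the first $r$ columns of exactly one $O_S$, and then $\mathrm{ERR}_2=\|S\|$. Because the minimizer is unique, the formula
$$X=[P,\Xi]\,O_S^\top,\qquad[P,\Xi]\in\mathcal M,$$
parametrizes almost all of $\{X:\mathrm{ERR}_2(\hat M)<1/2\}$ injectively.

To compute its Jacobian, write $\Xi=Q_\perp(P)\Theta$, where $Q_\perp$ is a locally smooth orthonormal complement of $Q$. With dots denoting differentials,
$$\dot XO_S=[\dot P,\ \dot Q_\perp\Theta+Q_\perp\dot\Theta]-[P,\Xi]\,\Omega,\qquad\Omega=O_S^\top\dot O_S.$$
The matrix $\Omega$ is skew-symmetric. Its diagonal blocks contribute vectors tangent to $\mathcal M$, which do not affect the determinant. Its lower-left block is $H=S\dot D_S-\tilde D_S\dot S$, and the two off-diagonal blocks contribute $[-\Xi H,PH^\top]$.

Subtract from this contribution the tangent vector with $\dot P=-\Xi H$ and $\dot\Theta=0$, and express the second block in the basis $[Q_\perp,Q]$. The derivative becomes block triangular, with identity blocks for $\dot P$ and $\dot\Theta$. Using $Q^\top\dot Q_\perp=-\dot Q^\top Q_\perp$, we find that the Jacobian is $\mathcal J(P,\Xi)\,\omega(S)$, where
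$$\mathcal J(P,\Xi)=\Big|\det\Big(H\mapsto Q^\top PH^\top-\big(\mathrm dQ_P[\Xi H]\big)^\top\Xi\Big)\Big|,\qquad\omega(S)=|\det(\dot S\mapsto H)|.$$
We need two properties of these factors.

**(P1)** If $\|S\|\le2\Delta$, then $\omega(S)\in[1/2,2]$. Indeed, $\|H+\dot S\|_F\le C\|S\|^2\|\dot S\|_F$, and $kr\Delta^2\le1/C_0$.

**(P2)** Along a line $\Xi+\alpha\,\xi e^\top$, with $\xi\in\mathbb R^n$ and $e\in\mathbb R^k$ a unit vector, $\mathcal J$ is the absolute value of a polynomial in $\alpha$ of degree at most $2r$. To see this, use an orthonormal basis of $\mathbb R^k$ beginning with $e$. The matrix in the determinant consists of $k\times k$ blocks of size $r\times r$. Block $(i,j)$ is a constant plus a bilinear function of columns $i$ and $j$ of $\Xi$. Its degree in $\alpha$ is thus at most $1_{i=1}+1_{j=1}$, and each term of the determinant has degree at most $2r$.

Now condition on $Z$ as well. Since $ZU^\top O_S=[ZD_S,ZS^\top]$, the area formula shows that the density of $(P,\Xi,S)$ is proportional to
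$$\mathcal J(P,\Xi)\,\omega(S)\exp\Big(-\frac{\|P-ZD_S\|_F^2+\|\Xi-ZS^\top\|_F^2}{2\sigma^2}\Big).\tag{10}$$
Here $\Xi$ carries Lebesgue measure on $\{Q(P)^\top\Xi=0\}$.

**Step 6: The small-ball estimate.** Let $u=u(P,Z)$ be a measurably chosen unit right singular vector of $Q^\top Z$ for its smallest singular value. Change variables by
$$S=S_0+tu^\top,\quad S_0u=0,\qquad\Xi=\Xi_0+(I-QQ^\top)Zu\,t^\top,$$
where $t\in\mathbb R^k$. This change has Jacobian $1$. Since $Q^\top\Xi_0=0$ and $S_0Z^\top QQ^\top Zu=0$,
$$\|\Xi-ZS^\top\|_F^2=\|\Xi_0-ZS_0^\top\|_F^2+s_{\min}(Q^\top Z)^2\|t\|^2.\tag{11}$$

Let $\mathcal B$ be the event that $\mathcal R$ holds, $\mathrm{ERR}_2(\hat M)<\delta\Delta$ and $s_{\min}(Q^\top Z)\le4m$. Fix $(P,\Xi_0,S_0)$ such that some $t_*$, with corresponding matrix $S_*$, gives an outcome in $\mathcal B$. Then $\|S_0\|,\|t_*\|\le\Delta$. We bound the variation of the exponent in (10) over $\|t\|\le\Delta$.

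The contribution of (11) varies by at most $16m^2\Delta^2/(2\sigma^2)=8d$.

For the other contribution, $S^\top S-S_*^\top S_*$ has rank at most two and norm at most $C\Delta^2$. The power series of the square root then gives $\|D_S-D_{S_*}\|_*\le C\Delta^2$. At the outcome in $\mathcal B$, the matrix $P-ZD_{S_*}$ is the first block of $\sigma WO_{S_*}$, so $\|Z^\top(P-ZD_{S_*})\|\le C\sigma\sqrt{nd}$. Expanding the square shows that $\|P-ZD_S\|_F^2/(2\sigma^2)$ varies by at most
$$\frac C{\sigma^2}\big(\Delta^2\sigma\sqrt{nd}+n\Delta^4\big)=Cd(\zeta+\zeta^2),\qquad\zeta=\frac{\sigma\sqrt{nd}}{m^2}\le\frac{\sqrt{d/n}}{\kappa^2}\le1.$$

Together with (P1), these bounds show that on $\|t\|\le\Delta$ the conditional density of $t$ is proportional to $\mathcal J$, up to a factor $e^{\pm Cd}$. Use polar coordinates, and apply (P2) and Lemma 2 on each ray. This gives
$$\mathbb P\big(\|t\|\le\delta\Delta\mid Z,P,\Xi_0,S_0\big)\le e^{Cd}\,C^{2r+k}\,\delta^k.$$
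Since $k\ge d/2$, the right side is at most $\beta$ for a small absolute $\delta$. On $\mathcal B$ we have $\|t\|\le\|S\|<\delta\Delta$, so $\mathbb P(\mathcal B)\le\beta$. Adding (4) proves (3). ∎

## D A proof of Theorem 2

We first analyze a sequential filtering procedure and then obtain it as a limit of minimizers of convex objectives. Write $\bar y_i=\sqrt\lambda\,y_i$, and let $u_1,\dots,u_r$ be the columns of $U$.

**Step 1: The cascade.** Each output $j$ has a target $\pi(j)\in\{1,\dots,r\}$ and a set $I_j$ of earlier outputs that act as its teachers.

- For $j\le r$, take $\pi(j)=j$ and $I_j=\{1,\dots,j-1\}$.
- In part (b), also take $\pi(r+l)=l$ and $I_{r+l}=\{J+1,\dots,2J\}$ for $1\le l\le J$.

In every case $\pi(j)\notin I_j$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is $0$ below $1/4$ and $1$ above $1/2$. For an embedding $e$, define the filter
$$\phi_j(e,\bar y)=\chi\Big(\frac1{\tau|I_j|}\sum_{l\in I_j}e_l\bar y_l\Big)$$
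when $|I_j|\ge16/\tau^2$, and set $\phi_j=1$ otherwise.

Let $M_j^*=u_{\pi(j)}/\sqrt{1+\sigma^2}$, and let $\phi_j^*$ be the filter evaluated at $e=M^{*\top}x$. Given the coin $c$, the pairs $(e_l,\bar y_l)$, $l\le r$, are independent pairs of standard Gaussians with correlation $c\tau$.

Chebyshev's inequality gives $p_j:=\mathbb E[\phi_j^*\mid c=1]\ge1/2$. For $c=0$ and $s=\tau/8$, we have $\mathbb E\exp(se_l\bar y_l)=(1-s^2)^{-1/2}\le\exp(s^2)$. A Chernoff bound then gives $\mathbb E[\phi_j^*\mid c=0]\le\exp(-\tau^2|I_j|/64)$ whenever $|I_j|\ge16/\tau^2$. Consequently, for all $j$, including those with $\phi_j=1$,
$$\mathbb E(\phi_j^*)^2/p_j^2\le4\big(\eta+\exp(-\tau^2|I_j|/64)\big).\tag{12}$$
Define the columns of $M^\circ$ in order by
$$M_j^\circ=\frac1n\sum_i\psi_{ij}(M^{\circ\top}x_i)\,x_i,\qquad\psi_{ij}(e)=\frac{\phi_j(e,\bar y_i)\,\bar y_{i,\pi(j)}}{\eta p_j\sqrt{\lambda(1+\sigma^2)}}.\tag{13}$$
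This is well defined because $\psi_{ij}$ depends only on $e_1,\dots,e_{j-1}$.

**Step 2: The error of the cascade.** Given $c$, the target coordinates are centered and independent of all the other coordinates. The right side of (13), evaluated at $M^*$, therefore has mean $M_j^*$. The first two derivatives of each summand in $M$ are bounded by polynomials in the data, uniformly in $M$. Taylor's theorem and induction on $j$ give $M^\circ=M^*+O_P(n^{-1/2})$.

Multiply this expansion by $U_\perp^\top$, where $U_\perp$ is an orthonormal complement of $U$. The limiting coefficient of the error of teacher $l$ is proportional to
$$\mathbb E\big[(\partial_l\phi_j)^*\,\bar y_{\pi(j)}\,U_\perp^\top xx^\top\big].$$
Its product with $U$ vanishes because $U_\perp^\top x$ is centered and independent of the other factors. Its product with $U_\perp$ vanishes because $\bar y_{\pi(j)}$ is centered and independent of the filter given $c$. So the teachers' errors make no first-order contribution. The central limit theorem gives
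$$\sqrt{n(1+\sigma^2)}\;U_\perp^\top M_j^\circ\ \Rightarrow\ N\Big(0,\ \frac{\sigma^2\,\mathbb E(\phi_j^*)^2}{\eta^2\lambda p_j^2}\,I_{d-r}\Big).$$

The retained columns, multiplied by $\sqrt{1+\sigma^2}$, converge to a permutation of the columns of $U$. Apply a Gaussian tail bound to each of them and use (12). For large $n$, with probability at least $1-e^{-d}/2$, their error satisfies
$$\mathrm{ERR}^2\lesssim\Delta^2\sum_{j\text{ retained}}\big(\eta+\exp(-\tau^2|I_j|/64)\big).$$
In part (a), the sum is $O(r\eta+\tau^{-2})$. In part (b), every retained output has at least $J$ teachers, so the sum is at most $2r\eta$. These are the claimed rates.

**Step 3: One convex objective.** Fix $n$ and the text data, and let $q$ be the number of outputs. Let $K$ bound the absolute values of all the $\psi_{ij}$ and of their partial derivatives of order at most two. For $T\ge1$, put $\delta=(qT)^{-4}$ and $h_T(s)=T\tanh(s/T)$. Then $|h_T|\le T$, $|h_T'|\le1$ and $|h_T''|\le1/T$. Writing $E_i$ for row $i$ of $E$, define
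$$f(E)=\frac1n\sum_{i=1}^n\sum_{j=1}^q\delta^j\Big[\frac KTE_{ij}^2-\psi_{ij}(E_i)\,h_T(E_{ij})\Big],\qquad R(M)=\frac12\sum_{j=1}^q\delta^j\|M_j\|^2.$$
The regularizer is invariant and strongly convex.

To check that $f$ is convex, take the Hessian of the summand for row $i$ and multiply it on both sides by $\operatorname{diag}(\delta^{-j/2})$. Term $j$ contributes at least $K/T$ to entry $(j,j)$. It involves only coordinates up to $j$, so its contribution to any other entry is at most $KT\sqrt\delta$ in absolute value. These other contributions have total spectral norm at most $q^2KT\sqrt\delta=K/T$. The Hessian is therefore positive semidefinite.

With $E=X\hat M$, the stationarity equation for column $j$, divided by $\delta^j$, is
$$\Big(I+\frac{2K}{Tn}X^\top X\Big)\hat M_j=\frac1n\sum_ix_i\Big[\psi_{ij}(E_i)h_T'(E_{ij})+\sum_{l>j}\delta^{l-j}\,\partial_j\psi_{il}(E_i)\,h_T(E_{il})\Big].$$
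The inner sum is at most $q\delta KT$ in absolute value, which tends to zero as $T\to\infty$. For fixed $X$, the right side is bounded uniformly in $T$, and hence so is $\hat M$. It follows that $h_T'(E_{ij})\to1$ and that every limit point of $\hat M$ solves the triangular system (13). Thus $\hat M\to M^\circ$ for every dataset.

The error is continuous at matrices of full column rank. Choosing $T=T(n)$ large enough therefore transfers the bounds of Step 2 to $\hat M$, with the constants doubled and with probability at least $1-e^{-d}$. ∎
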